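# Sharp Lower Bounds on the Laplace Approximation Error for Mixture Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Laplace approximation, in log-odds coordinates, to the normalizing constant of a mixture of $k$ arbitrary known densities with a Dirichlet prior. It underestimates the constant on every data set for which its own variances for the log-weights are below an absolute threshold. As these variances tend to zero, the logarithmic error is at least $(1-o(1))(k^2-1)/(12N)$, uniformly in $k$, where $N$ is the sample size plus the prior mass. The multinomial model attains this bound. For two components we prove a sharp inequality with no condition on the data. We also treat Poisson models with additive Gamma random effects.

## 1 Introduction

### 1.1 Laplace Approximation in Models with Missing Labels

Suppose each observation comes from one of $k$ known distributions, in unknown proportions. If the source of each observation is recorded, the model is multinomial, and a Dirichlet prior gives a normalizing constant in closed form. If these labels are missing, the constant is a sum over $k^n$ labellings. Such integrals occur with misclassified or incomplete categorical data, in admixture and transcript abundance estimation, and as document likelihoods in topic models. Laplace's method gives a cheap approximation, and MacKay (1998) recommended applying it in log-odds coordinates.

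Under regularity conditions, the relative error of the Laplace approximation is $O_p(n^{-1})$ (Kass et al., 1990; Bilodeau et al., 2021). We ask whether some choice of components, or some data-generating distribution, makes the error smaller.

### 1.2 Earlier Bounds on the Error

The formal expansion of the error is classical (e.g., Shun and McCullagh, 1995). Its leading coefficient is a sum of terms of opposite signs, and it can vanish. For the same reason, the deterministic lower bound of Inglot and Majerski (2014), whose constants depend on the integrand, does not determine the rate in a given class of models.

Bilodeau, Tang and Stringer (2022) pointed out this gap. They proved stochastic lower bounds of order $n^{-1}$ for the Bernoulli, multinomial and Poisson–Gamma models. Each proof applies Stirling's formula to the exact integral.

In growing dimension $d$, Katsevich (2024) bounds the relative error by a multiple of $d^2/n$ under derivative conditions. Katsevich and Katsevich (2026) expand the logarithm of the integral with remainder $O(d^{L+1}/n^L)$. Both works establish sharpness with a quartic example. Katsevich (2023) gives lower bounds for a different quantity, the total variation error of the Gaussian approximation to the posterior, and applies them to the multinomial model. These results do not rule out cancellation of the leading term within a class of non-conjugate models.

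### 1.3 Contribution: Lower Bounds for a Whole Class of Models

We show that no such cancellation occurs for mixture weights in log-odds coordinates. To leading order, **removing the labels cannot make the approximation more accurate than it is for a multinomial with the same fitted counts.**

- Theorem 3.1 is a finite-sample form of this statement. Its only condition is that the approximate variances of the log-weights be below an absolute constant. It does not restrict the components or the dimension, and it uses no model for the data.
- For fixed $k$ and stationary ergodic data with a unique, interior best-fitting weight vector, the relative error is asymptotically at least $(k^2-1)/(12n)$. The inequality is strict if the labels are ambiguous with positive probability (Corollary 3.2).
- For growing $k$, if each component has enough unambiguous observations, then $k^2=o(n)$ is necessary for the relative error to vanish (Corollary 3.3).
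- For $k=2$, a sharp bound holds for every data set (Theorem 3.4).
- The analogue of Theorem 3.1 holds for Poisson models with additive Gamma random effects (Theorem 3.5).

The sign and the sharp constant come from a matrix inequality (Lemma B.1). To apply it in finite samples, we compare the integral with a measure whose mean is exactly the posterior mode. That comparison uses moment measures (Cordero-Erausquin and Klartag, 2015) and their Stein kernels (Fathi, 2019), for a potential of the form studied by Guillemin (1994). The two-component result also uses the reverse Brascamp–Lieb inequality of Barthe (1998).

## 2 Existing Result: Observed Labels

### 2.1 Laplace Approximation for Mixture Weights

Fix $k\ge2$, densities $f_1,\dots,f_k$, and $\alpha_1,\dots,\alpha_k>0$. The model for $Y=(Y_1,\dots,Y_n)$ is

$$
Y_1,\dots,Y_n\mid\psi\ \overset{iid}{\sim}\ \sum_{j=1}^k\psi_jf_j,\qquad \psi\sim\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_k).\tag{2.1}
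$$

A *data set* is any $Y$ with $0<\sum_jf_j(Y_i)<\infty$ for all $i$. In the coordinates $\theta_j=\log(\psi_j/\psi_k)$, $j<k$, the joint density is

$$
\pi(\theta,Y)\propto\prod_j\psi_j^{\alpha_j}\prod_i\sum_j\psi_jf_j(Y_i).
$$

Its logarithm is strictly concave in $\psi$, and it has a unique maximizer $\hat\theta$, with weights $\hat\psi$. The Laplace approximation to $\pi(Y)=\int\pi(\theta,Y)\,d\theta$ is

$$
\tilde\pi_{\rm LA}(Y)=(2\pi)^{(k-1)/2}\,\big|-\partial_\theta^2\log\pi(\hat\theta,Y)\big|^{-1/2}\,\pi(\hat\theta,Y).
$$

Define the total count, the fitted counts and the fitted label probabilities by

$$
N=n+\sum_j\alpha_j,\qquad m_j=N\hat\psi_j,\qquad r_{ij}=\frac{\hat\psi_jf_j(Y_i)}{\sum_l\hat\psi_lf_l(Y_i)}.
$$

Writing $r_i=(r_{i1},\dots,r_{ik})^\top$, let

$$
H=\operatorname{diag}(\alpha)+\sum_{i=1}^nr_ir_i^\top,\qquad \nu=\max_j\,(H^{-1})_{jj}.\tag{2.2}
$$

The entry $(H^{-1})_{jj}$ is $1/N$ plus the variance that the Laplace approximation assigns to $\log\psi_j$ by the delta method.

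### 2.2 The Multinomial Case

If the $f_j$ have disjoint supports, then (2.1) is the multinomial model.

**Theorem 2.1** (Bilodeau, Tang and Stringer, 2022). *For i.i.d. multinomial data and the uniform prior, almost surely $|\pi(Y)/\tilde\pi_{\rm LA}(Y)-1|\ge1/(5n)$ for all large $n$.*

The error in this case is explicit. Let

$$
\mu(x)=\log\Gamma(x)-(x-\tfrac12)\log x+x-\tfrac12\log(2\pi).
$$

By Binet's formula and Stirling's series, $\mu$ is convex on $(0,\infty)$ and

$$
\frac1{12x}-\frac1{360x^3}<\mu(x)<\frac1{12x}.\tag{2.3}
$$

For the multinomial, $\nu=1/\min_jm_j$, and the Dirichlet integral gives

$$
\log\frac{\pi(Y)}{\tilde\pi_{\rm LA}(Y)}=\sum_j\mu(m_j)-\mu(N)=\frac{1+O(\nu^2)}{12}\Big(\sum_j\frac1{m_j}-\frac1N\Big).\tag{2.4}
$$

## 3 Lower Bounds

### 3.1 Bayesian Inference: Mixtures with Dirichlet Prior

**Theorem 3.1.** *There are absolute constants $C,\nu_0>0$, with $C\nu_0^{1/3}\le1/2$, such that the following holds. For every model (2.1) and every data set with $\nu\le\nu_0$,*

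$$
\log\frac{\pi(Y)}{\tilde\pi_{\rm LA}(Y)}\ \ge\ \frac{1-C\nu^{1/3}}{12}\Big(\sum_{j=1}^k\frac1{m_j}-\frac1N\Big)\ \ge\ (1-C\nu^{1/3})\,\frac{k^2-1}{12N}.
$$

By (2.4), the constant $1/12$ cannot be increased for any $k$. Since $\nu\le1/\min_j\alpha_j$, the theorem covers every data set when $\min_j\alpha_j\ge1/\nu_0$. For other priors, including the uniform prior, the next two corollaries verify the condition from the sampling process. Neither assumes that the model is well specified.

**Corollary 3.2** (Fixed dimension). *Fix a model (2.1), and let $Y_1,Y_2,\dots$ be stationary and ergodic. Suppose that*

$$
\psi\mapsto\mathbb E\log\frac{\sum_j\psi_jf_j(Y_1)}{\sum_jf_j(Y_1)}
$$

*has a unique maximizer $\psi^*$ on the simplex, and that all $\psi_j^*>0$. Put $r_j^*=\psi_j^*f_j(Y_1)/\sum_l\psi_l^*f_l(Y_1)$ and*

$$
T^*=\operatorname{tr}\big[(\mathbb E\,r^*r^{*\top})^{-1}\big],\qquad T_0^*=\sum_j1/\psi_j^*.
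$$

*Then $T^*$ is finite and, almost surely,*

$$
\liminf_{n\to\infty}\ n\Big(\frac{\pi(Y)}{\tilde\pi_{\rm LA}(Y)}-1\Big)\ \ge\ \frac{T_0^*-1}{12}+\frac{(T^*-T_0^*)^2}{15\,T^*}\ \ge\ \frac{k^2-1}{12}.
$$

*Moreover, $T^*=T_0^*$ if and only if, almost surely, exactly one of the $f_j(Y_1)$ is positive.*

The first term in the bound is the limit for the multinomial with weights $\psi^*$. The difference $T^*-T_0^*$ is the increase in variance caused by the missing labels.

**Corollary 3.3** (Growing dimension). *Let $k$, the components and the distribution of the i.i.d. data depend on $n$, with the $\alpha_j$ uniformly bounded. Suppose that, for each $j$,*

$$
\mathbb P\big(f_l(Y_1)=0\text{ for all }l\ne j\big)\ge\rho_n,\qquad\text{where }\ n\rho_n/\log k\to\infty.
$$

*Then, with probability tending to one,*

$$
\frac{\pi(Y)}{\tilde\pi_{\rm LA}(Y)}\ge\exp\Big\{(1-o(1))\frac{k^2-1}{12n}\Big\}.
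$$

*In particular, the relative error tends to zero in probability only if $k^2/n\to0$.*

If $\rho_n$ is of order $1/k$, this covers the whole range $k\log k=o(n)$.

### 3.2 Bayesian Inference: Two Components and Arbitrary Data

For two components, no condition on $\nu$ is needed.

**Theorem 3.4.** *For every model (2.1) with $k=2$, every $n\ge1$ and every data set,*

$$
\log\frac{\pi(Y)}{\tilde\pi_{\rm LA}(Y)}\ \ge\ 2\mu(N/2)-\mu(N)\ >\ \frac1{5N}.
$$

*The first inequality is an equality for the multinomial with $m_1=m_2$.*

### 3.3 Marginal Likelihood: Poisson with Additive Gamma Random Effects

For $k\ge1$ and nonzero vectors $a_i\in[0,\infty)^k$, consider

$$
Y_i\mid\omega\ \overset{ind}{\sim}\ \mathrm{Pois}(a_i^\top\omega),\qquad\omega_j\ \overset{ind}{\sim}\ \mathrm{Gamma}(\alpha_j,\beta_j),\tag{3.1}
$$

where $\beta_j>0$ is a rate. The $a_i$, $\alpha_j$ and $\beta_j$ may depend on a parameter $\gamma$. Let $\tilde\pi_{\rm LA}(Y;\gamma)$ be the Laplace approximation to the marginal likelihood in the coordinates $\log\omega_j$. Here $H$ denotes the negative Hessian of the log integrand at its mode, $\nu=\max_j(H^{-1})_{jj}$, and $N=\sum_iY_i+\sum_j\alpha_j$.

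**Theorem 3.5.** *With the constants of Theorem 3.1, for every model (3.1), every $\gamma$ and all counts $Y$ with $\nu\le\nu_0$,*

$$
\log\frac{\pi(Y;\gamma)}{\tilde\pi_{\rm LA}(Y;\gamma)}\ \ge\ (1-C\nu^{1/3})\,\frac{k^2}{12N}.
$$

**Remark 3.6.** The coordinates matter. For coin flips with a uniform prior, approximated in the probability $\psi$ itself, the leading error is $\{1/(\psi(1-\psi))-13\}/(12n)$. This changes sign, so Theorem 3.1 has no analogue in those coordinates.

**Remark 3.7.** We have not computed $C$ or $\nu_0$. We also do not know whether, for $k\ge3$, the approximation underestimates $\pi(Y)$ on every data set with $\nu>\nu_0$.

## Appendix A: A Common Form for Both Models

Throughout the appendices, $C$ and the constants in $O(\cdot)$ are absolute and may change between lines. For a matrix, $|\cdot|$ is the determinant, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm.

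### A.1 The Integral

Take finitely many weights $n_i>0$ and nonzero vectors $a_i\in[0,\infty)^k$. We require the list of pairs $(n_i,a_i)$ to include the prior terms $(\alpha_j,e_j)$, $j=1,\dots,k$. For $b\in(0,\infty)^k$, put

$$
q(\lambda)=e^{-b^\top\lambda}\prod_i(a_i^\top\lambda)^{n_i},\qquad\lambda\in(0,\infty)^k.
$$

Let $\mathcal E$ be the logarithm of the ratio of $\int_{\mathbb R^k}q(e^z)\,dz$ to its Laplace approximation in $z$.

The function $\log q$ is strictly concave, and it tends to $-\infty$ at the boundary and at infinity. Let $\hat\lambda$ be its maximizer, and define

$$
r_{ij}=\frac{a_{ij}\hat\lambda_j}{a_i^\top\hat\lambda},\qquad m=\sum_in_ir_i,\qquad N=\sum_in_i,\qquad H=\sum_in_ir_ir_i^\top.
$$

Each $r_i$ is a probability vector. Stationarity gives $b_j\hat\lambda_j=m_j$, so the negative Hessian in $z$ at the mode is

$$
\operatorname{diag}(m)-\sum_in_i\{\operatorname{diag}(r_i)-r_ir_i^\top\}=H.
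$$

Substitute $\lambda_j=\hat\lambda_j(1+w_j)$, and write $y_i=r_i^\top w$ from now on. Then

$$
e^{\mathcal E}=\frac{|H|^{1/2}}{(2\pi)^{k/2}}\int_{(-1,\infty)^k}\frac{e^{-D(w)}}{\prod_j(1+w_j)}\,dw,\qquad D(w)=\sum_in_i\{y_i-\log(1+y_i)\}.\tag{A.1}
$$

For model (3.1), take $n_i=Y_i$ for the positive counts and $b=\beta+\sum_{i=1}^na_i$, where the sum runs over all observations. The logarithmic error is then $\mathcal E$.

For model (2.1), take $n_i=1$ and $a_{ij}=f_j(Y_i)$ for the observations, and $b=\mathbf 1$. Write $\lambda=t\psi$ with $t=\sum_j\lambda_j$. The map $z\mapsto(\log t,\theta)$ has Jacobian determinant $\pm1$, so it preserves both the integral and its Laplace approximation. In the new coordinates, $q\propto t^Ne^{-t}\pi(\theta,Y)$. Hence $m=N\hat\psi$, the matrix $H$ agrees with (2.2), and

$$
\log\frac{\pi(Y)}{\tilde\pi_{\rm LA}(Y)}=\mathcal E-\mu(N).\tag{A.2}
$$

Set

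$$
\Sigma=H^{-1},\qquad\nu=\max_j\Sigma_{jj},\qquad T=\operatorname{tr}\Sigma,\qquad T_0=\sum_j1/m_j.
$$

The following estimate is proved in Appendix C.

**Proposition A.1.** *There are absolute constants $C,\nu_0>0$ such that:*

*(a) if $\nu\le\nu_0$, then $\mathcal E\ge(1-C\nu^{1/3})\,T_0/12$;*

*(b) if $T\le\nu_0$, then $\mathcal E\ge T_0/12+(T-T_0)^2/(15T)-CT^{4/3}$.*

### A.2 Standardized Quantities

Define

$$
v_j=\Sigma^{1/2}e_j,\qquad u_i=\Sigma^{1/2}r_i=\sum_jr_{ij}v_j,\qquad\sigma_i=|u_i|^2,\qquad R_j=\sum_in_ir_{ij}u_iu_i^\top.
$$

Then $|v_j|^2\le\nu$, $\sigma_i\le\nu$, $R_j\succeq0$, and

$$
\sum_jR_j=\sum_in_iu_iu_i^\top=I.
$$

For a function $h$ of one variable, write

$$
M[h]=\sum_in_ih(y_i)u_iu_i^\top,\qquad\langle h\rangle=\operatorname{tr}M[h]=\sum_in_i\sigma_ih(y_i).
$$

In particular, $M[y]=\sum_jw_jR_j$. We have

$$
\|M[h]\|\le\max_i|h(y_i)|,\qquad\|M[h]\|_F^2\le\langle h^2\rangle.\tag{A.3}
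$$

For the second bound, expand the square, use $2h(y_i)h(y_{i'})\le h(y_i)^2+h(y_{i'})^2$, and note that $\sum_{i'}n_{i'}(u_i^\top u_{i'})^2=\sigma_i$.

Finally, let

$$
\mathsf S=\sum_in_iu_i^{\otimes3}=\sum_jv_j\otimes R_j,\qquad S=\|\mathsf S\|_F^2,\qquad Q_0=\sum_in_i\sigma_i^2,\qquad Q=\sum_jv_j^\top R_jv_j.
$$

If a random $w$ has $\mathbb E\,ww^\top=\Sigma$, then

$$
\mathbb E\|M[y]\|_F^2=S,\qquad\mathbb E\langle y^2\rangle=Q_0.\tag{A.4}
$$

**Lemma A.2.** *We have $S\le Q_0\le Q$ and $T_0\le Q\le T$.*

*Proof.* The first inequality follows from (A.3) and (A.4). By Jensen's inequality,

$$
\sigma_i^2=\Big(\sum_jr_{ij}u_i^\top v_j\Big)^2\le\sum_jr_{ij}(u_i^\top v_j)^2,
$$

which gives $Q_0\le Q$. Next, $\sum_in_ir_{ij}u_i^\top v_j=(H\Sigma)_{jj}=1$, so Cauchy–Schwarz gives $1\le m_j\,v_j^\top R_jv_j$. Thus $T_0\le Q$. Finally, $Q\le T$ because $R_j\preceq I$. ∎

## Appendix B: The Matrix Inequality

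**Lemma B.1.** *Let $R_1,\dots,R_k$ be positive semidefinite matrices with sum $I$. For arbitrary vectors $x_1,\dots,x_k$, define*

$$
\Lambda(x)=\frac12\sum_j|x_j|^2-\frac34\sum_jx_j^\top R_jx_j+\frac13\sum_{j,l}(R_lx_j)^\top(R_jx_l).
$$

*Then*

$$
\Lambda(x)\ \ge\ \frac1{12}\sum_jx_j^\top R_jx_j+\frac13\sum_j|(I-R_j)x_j|^2\ \ge\ \frac5{64}\sum_j|x_j|^2.
$$

*Proof.* For $j\ne l$ we have $R_j+R_l\preceq I$, so the block matrix $(R_l^{1/2},R_j^{1/2})$ is a contraction. Therefore

$$
-4(R_lx_j)^\top(R_jx_l)\le|R_lx_j-R_jx_l|^2\le x_j^\top R_lx_j+x_l^\top R_jx_l.
$$

Summing over ordered pairs gives

$$
\sum_{j\ne l}(R_lx_j)^\top(R_jx_l)\ge-\frac12\sum_jx_j^\top(I-R_j)x_j.
$$

Hence

$$
\Lambda(x)\ge\sum_jx_j^\top\Big(\frac13I-\frac7{12}R_j+\frac13R_j^2\Big)x_j.
$$

Both claims now follow from

$$
\frac13-\frac{7t}{12}+\frac{t^2}3=\frac t{12}+\frac{(1-t)^2}3=\frac5{64}+\frac13\Big(t-\frac78\Big)^2.\qquad∎
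$$

To apply the lemma, put $\mathsf X=\sum_jx_j\otimes R_j$, and let $\mathsf X'$ be $\mathsf X$ with its first two indices exchanged. In the entrywise inner product,

$$
\sum_{j,l}(R_lx_j)^\top(R_jx_l)=\mathsf X\cdot\mathsf X'.\tag{B.1}
$$

Since $\mathsf S$ is symmetric, it follows that

$$
\Lambda(v)=\frac12T-\frac34Q+\frac13S.\tag{B.2}
$$

## Appendix C: Proof of Proposition A.1

### C.1 Measures Centred at the Mode

Let $U$ be a $C^2$ function with positive definite Hessian on an open convex set $\Omega\ni0$. Suppose that $U(0)=0$, $\nabla U(0)=0$, and that $\nabla U$ maps $\Omega$ onto $\mathbb R^k$. Let $U^*$ be its Legendre transform, and put

$$
F(w)=w^\top\nabla U(w)-U(w),\qquad\tau(w)=\{\nabla^2U(w)\}^{-1}.
$$

Under the substitution $\eta=\nabla U(w)$, we have $F=U^*(\eta)$, $w=\nabla U^*(\eta)$ and $\tau=\nabla^2U^*(\eta)$. Define

$$
Z_U(s)=\int_{\mathbb R^k}e^{-sU^*(\eta)}\,d\eta=\int_\Omega e^{-sF(w)}\,|\nabla^2U(w)|\,dw.
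$$

This is finite, because $U^*$ is convex with a unique minimum and so grows at least linearly. Let $\mathbb E_s$ denote expectation under the normalized integrand.

Integrating $\nabla e^{-sU^*}$ gives $\mathbb E_sw=0$. If $\tau$ is bounded, integration by parts in $\eta$ also gives

$$
s\,\mathbb E_s\,ww^\top=\mathbb E_s\tau,\qquad s\,\mathbb E_s\big[(r^\top w)\,g(r^\top w)\big]=\mathbb E_s\big[r^\top\tau r\;g'(r^\top w)\big].\tag{C.1}
$$

The second identity holds for $r\in\mathbb R^k$ and $g\in C^1$ whenever $g(r^\top w)$ and $r^\top\tau r\,g'(r^\top w)$ grow at most polynomially in $\eta$. These are the Stein identities of Fathi (2019).

The potential relevant to (A.1) is

$$
U_0(w)=\sum_in_i\{(1+y_i)\log(1+y_i)-y_i\},
$$

for which $F=D$. We use two modifications of it. Put $\delta=\nu^{1/3}$, and assume that $\delta$ is below a sufficiently small absolute constant.

### C.2 The Total Mass

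Let $\bar y$ be the point of $[-\delta,\delta]$ nearest to $y$. Define $\varphi$ by $\varphi''(y)=1/(1+\bar y)$ and $\varphi(0)=\varphi'(0)=0$, and set

$$
U_1(w)=\sum_in_i\varphi(y_i),\qquad w\in\mathbb R^k.
$$

Then $U_1=U_0$ on $(-\delta,\delta)^k$. Its standardized Hessian is

$$
A=\Sigma^{1/2}\nabla^2U_1\,\Sigma^{1/2}=I-M[p],\qquad p(y)=\frac{\bar y}{1+\bar y},
$$

and $(1-\delta)I\preceq A^{-1}\preceq(1+\delta)I$.

**Lemma C.1.**

$$
\log\frac{Z_{U_1}(1)}{(2\pi)^{k/2}|H|^{1/2}}=\frac14Q_0-\frac16S+O(\delta Q_0).
$$

*Proof.* Apply Section C.1 to $U_1$, with $s\ge1$. Here

$$
F=\sum_in_iy_i\,g(y_i),\qquad g(y)=\frac1y\int_0^yt\varphi''(t)\,dt.
$$

We have $g'=\varphi''/2+h$, where

$$
h(y)=\int_0^1t\{\varphi''(y)-\varphi''(ty)\}\,dt.
$$

Applying (C.1) to each term of $F$, and using $M[\varphi'']=A$, gives

$$
s\,\mathbb E_sF-\frac k2=\mathbb E_s\operatorname{tr}(A^{-1}M[h]).\tag{C.2}
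$$

Put $\epsilon(y)=\delta y^2+\delta^{-7}y^8$. We have $|h|\le C\delta$ and $|p|\le2|y|$ everywhere. Taylor expansion for $|y|\le\delta$, together with these two bounds for $|y|>\delta$, gives

$$
\Big|h+\frac y6-\frac{y^2}4\Big|\le C\epsilon,\qquad(p-y)^2+\Big(h+\frac y6\Big)^2\le C\delta\epsilon.\tag{C.3}
$$

Since $A^{-1}=I+M[p]+M[p]^2A^{-1}$, the bounds (A.3) imply

$$
\operatorname{tr}(A^{-1}M[h])=\langle h\rangle+\operatorname{tr}(M[p]M[h])+O(\delta\langle y^2\rangle).
$$

Now use (C.3), (A.3), Cauchy–Schwarz and $\delta\langle y^2\rangle\le\langle\epsilon\rangle$ to obtain

$$
\operatorname{tr}(A^{-1}M[h])=-\frac16\langle y\rangle+\frac14\langle y^2\rangle-\frac16\|M[y]\|_F^2+O(\langle\epsilon\rangle).\tag{C.4}
$$

The linear term has mean zero. By (C.1), $s\,\mathbb E_sww^\top$ lies between $(1-\delta)\Sigma$ and $(1+\delta)\Sigma$. Both $\langle y^2\rangle$ and $\|M[y]\|_F^2$ are nonnegative quadratic forms in $w$. By (A.4), their means are therefore $(1+O(\delta))Q_0/s$ and $(1+O(\delta))S/s$.

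For integers $l\ge1$, (C.1) also gives

$$
\mathbb E_sy_i^{2l}\le\frac{2(2l-1)\sigma_i}s\,\mathbb E_sy_i^{2l-2}.
$$

Thus $\mathbb E_sy_i^8\le C\nu^3\sigma_i/s$, and $\mathbb E_s\langle\epsilon\rangle\le C\delta Q_0/s$. Combining (C.2) and (C.4), and using $S\le Q_0$,

$$
-\frac d{ds}\log\{s^{k/2}Z_{U_1}(s)\}=\mathbb E_sF-\frac k{2s}=\frac1{s^2}\Big(\frac14Q_0-\frac16S+O(\delta Q_0)\Big).
$$

The function $U_1^*$ is strongly convex, with Hessian $\Sigma$ at zero. By rescaling and dominated convergence, $s^{k/2}Z_{U_1}(s)\to(2\pi)^{k/2}|H|^{1/2}$ as $s\to\infty$. Integrating over $s\in[1,\infty)$ finishes the proof. ∎

### C.3 Confinement to a Cube

When $k$ is large, some coordinate of $w$ may leave $(-\delta,\delta)$ with high probability. We prevent this with a barrier, which keeps the mean exactly at zero.

For $|t|<\delta$, let $L(t)=\delta/(\delta-|t|)$. Define $\chi$ by

$$
\chi''=(L-2)_+/\nu,\qquad\chi(0)=\chi'(0)=0.
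$$

Then $\chi$ vanishes on $[-\delta/2,\delta/2]$, and $|\chi'|$ diverges at $\pm\delta$ at the rate $\log L$. Hence Section C.1 applies to

$$
U(w)=U_1(w)+\sum_j\chi(w_j),\qquad\Omega=(-\delta,\delta)^k.
$$

For the rest of Appendix C, $\mathbb E$ means $\mathbb E_1$ for this potential. Its standardized Hessian is $A+B$, where $B=\sum_j\chi''(w_j)v_jv_j^\top$.

Since $U\ge U_1$, we have $U^*\le U_1^*$ and so $Z_U(1)\ge Z_{U_1}(1)$. Since $t\chi'(t)\ge\chi(t)$, we have $F\ge D$ on $\Omega$. Restricting (A.1) to $\Omega$ therefore gives

$$
e^{\mathcal E}\ge\frac{Z_{U_1}(1)}{(2\pi)^{k/2}|H|^{1/2}}\ \mathbb E\,\frac1{|A+B|\prod_j(1+w_j)}.
$$

By Jensen's inequality and Lemma C.1,

$$
\mathcal E\ge\frac14Q_0-\frac16S-C\delta Q_0-\mathbb E\log|A+B|-\sum_j\mathbb E\log(1+w_j).\tag{C.5}
$$

Put $\tilde T=\mathbb E|w|^2$.

**Lemma C.2.** *Both $\mathbb E\operatorname{rank}B$ and $\mathbb E(\log|A+B|-\log|A|)$ are at most $C\delta\tilde T$.*

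*Proof.* We have $L/2\le1+2\nu\chi''\le L^2$ and $A+B\succeq\frac12I+\chi''(w_j)v_jv_j^\top$. Therefore

$$
\tau_{jj}=v_j^\top(A+B)^{-1}v_j\le\frac{2\nu}{1+2\nu\chi''(w_j)}\le\frac{4\nu}{L(w_j)}.
$$

Applying (C.1) with $r=e_j$ and $g(t)=t^5$, and then with $g(t)=t^3$, gives $\mathbb Ew_j^6\le C\nu^2\,\mathbb Ew_j^2$.

Next take $g(t)=t^7\log L(t)$, for which $0\le g'(t)\le8t^6L(t)$. This choice is admissible in (C.1). Indeed, $\tau_{jj}g'(w_j)$ is bounded. Also, $\eta_j-\chi'(w_j)$ is bounded on $\Omega$, so $g(w_j)$ grows at most linearly in $\eta$. We obtain

$$
\mathbb E[w_j^8\log L(w_j)]\le32\nu\,\mathbb Ew_j^6\le C\nu^3\,\mathbb Ew_j^2.
$$

Since $\nu^3=\delta^9$, it follows that

$$
\sum_j\mathbb E\big[\log L(w_j)\,\mathbf 1\{|w_j|>\delta/2\}\big]\le C\delta\tilde T.\tag{C.6}
$$

The rank of $B$ is at most the number of $j$ with $|w_j|>\delta/2$, and $L(w_j)>2$ for each such $j$. This proves the first claim. By Hadamard's inequality,

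$$
\log|A+B|-\log|A|\le\sum_j\log\big(1+\chi''(w_j)\,v_j^\top A^{-1}v_j\big)\le2\sum_{j:\,|w_j|>\delta/2}\log L(w_j),
$$

so (C.6) proves the second. ∎

On $\Omega$, all $|w_j|$ and $|y_i|$ are below $\delta$. Taylor expansion and (A.3) give

$$
-\log(1+w_j)=-w_j+\big(\tfrac12+O(\delta)\big)w_j^2,
$$

$$
-\log|A|=\langle y\rangle-\langle y^2\rangle+\tfrac12\|M[y]\|_F^2+O(\delta\langle y^2\rangle).
$$

The linear terms have mean zero. Let $\Theta=\mathbb E(A+B)^{-1}$. By (C.1),

$$
\mathbb E\,ww^\top=\Sigma^{1/2}\Theta\Sigma^{1/2},\qquad0\preceq\Theta\preceq(1+\delta)I.
$$

In particular, $\mathbb E\langle y^2\rangle\le(1+\delta)Q_0$. Write $W=Q+\tilde T$. Substituting into (C.5), and using Lemma C.2 and $Q_0\le Q$, we obtain

$$
\mathcal E\ge\frac12\tilde T-\frac34Q-\frac16S+\frac12\mathbb E\|M[y]\|_F^2-C\delta W.\tag{C.7}
$$

### C.4 Applying the Matrix Inequality

In high dimension, the barrier could make $\tilde T$ much smaller than $T$. We therefore apply Lemma B.1 to the vectors $x_j=\Theta^{1/2}v_j$. They satisfy $x_j^\top x_l=\mathbb E\,w_jw_l$. With $\mathsf X=\sum_jx_j\otimes R_j$, this gives

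$$
\sum_j|x_j|^2=\tilde T,\qquad\|\mathsf X\|_F^2=\mathbb E\|M[y]\|_F^2.
$$

Let $J=I-\Theta^{1/2}$. The matrix $A^{-1}-(A+B)^{-1}$ has norm at most $2$ and rank at most $\operatorname{rank}B$. Also, $\|I-A^{-1}\|_F^2\le C\langle y^2\rangle$ by (A.3). Jensen's inequality and Lemma C.2 now give

$$
\|J\|_F^2\le\|I-\Theta\|_F^2\le C\,\mathbb E\big(\langle y^2\rangle+\operatorname{rank}B\big)\le CW.\tag{C.8}
$$

We have $\mathsf S-\mathsf X=\sum_in_i(Ju_i)\otimes u_i\otimes u_i$. Applying (A.3) to each slice of this tensor,

$$
\|\mathsf S-\mathsf X\|_F^2\le\sum_in_i\sigma_i|Ju_i|^2\le\nu\|J\|_F^2.
$$

Similarly,

$$
\sum_j|R_j^{1/2}(v_j-x_j)|^2\le\nu\sum_j\operatorname{tr}(JR_jJ)=\nu\|J\|_F^2.
$$

By (C.8), both right-hand sides are at most $C\delta^2W$. Since $S\le Q\le W$ and $\mathsf S$ is symmetric, Cauchy–Schwarz yields

$$
\|\mathsf X\|_F^2=S+O(\delta W),\qquad\mathsf X\cdot\mathsf X'=S+O(\delta W),\qquad\sum_jx_j^\top R_jx_j=Q+O(\delta W).\tag{C.9}
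$$

The last sum is at most $\tilde T$. Thus $W\le2\tilde T+C\delta W$, and so $W\le3\tilde T$ for small $\delta$.

**Proof of (a).** By (C.7), (C.9) and (B.1),

$$
\mathcal E\ge\Lambda(x)-C\delta\tilde T.
$$

Lemma B.1, together with (C.9) and $Q\ge T_0$, gives

$$
\Lambda(x)\ge\frac{T_0}{12}-C\delta\tilde T,\qquad\tilde T\le\frac{64}5\Lambda(x).
$$

Hence $\mathcal E\ge(1-C\delta)\Lambda(x)$ and $T_0/12\le(1+C\delta)\Lambda(x)$. These two bounds imply (a). ∎

**Proof of (b).** Here $\nu\le T\le\nu_0$, so the preceding estimates apply, with $\delta\le T^{1/3}$. Also $W\le T+(1+\delta)T\le3T$. By (C.8),

$$
|\tilde T-T|\le T\,\|I-\Theta\|\le CT^{3/2}.
$$

Thus (C.7), (C.9) and (B.2) give $\mathcal E\ge\Lambda(v)-CT^{4/3}$.

By Cauchy–Schwarz, $(T-Q)^2\le T\sum_j|(I-R_j)v_j|^2$. Lemma B.1 and $0\le Q-T_0\le T$ then give

$$
\Lambda(v)\ge\frac{T_0}{12}+\frac{(Q-T_0)^2}{12T}+\frac{(T-Q)^2}{3T}\ge\frac{T_0}{12}+\frac{(T-T_0)^2}{15T}.\qquad∎
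$$

## Appendix D: Proofs for Mixtures and Poisson Random Effects

### D.1 Proof of Theorems 3.1 and 3.5

Since $\sum_jm_j=N$, we have $T_0\ge k^2/N$. Theorem 3.5 is therefore immediate from Proposition A.1(a).

For Theorem 3.1, combine that proposition with (A.2) and (2.3):

$$
\log\frac{\pi(Y)}{\tilde\pi_{\rm LA}(Y)}\ge\frac{T_0-1/N}{12}-\frac{C\nu^{1/3}T_0}{12}.
$$

For $k\ge2$ we have $T_0\le\frac43(T_0-1/N)$. Enlarging $C$ and decreasing $\nu_0$ gives the result. ∎

### D.2 Proof of Corollary 3.2

Let $\bar f=(f_1,\dots,f_k)^\top/\sum_jf_j$. The mode $\hat\psi$ maximizes the concave function

$$
\frac1n\sum_{i=1}^n\log\{\psi^\top\bar f(Y_i)\}+\frac1n\sum_j\alpha_j\log\psi_j.
$$

For interior $\psi$, each term of the first sum lies in $[\log\min_j\psi_j,\,0]$. By the ergodic theorem, the function converges almost surely to the population objective on a countable dense subset of the open simplex. Concavity makes the convergence locally uniform and gives $\hat\psi\to\psi^*$.

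Near $\psi^*$, the label probabilities are continuous in $\psi$, uniformly over the observation. Hence, almost surely,

$$
H/n\to H^*:=\mathbb E\,r^*r^{*\top},\qquad m/n\to\mathbb E\,r^*.
$$

Because $m=N\hat\psi$, we also have $\mathbb E\,r^*=\psi^*$.

Suppose that $H^*x=0$. Then $x^\top r^*=0$ almost surely, and so $x^\top\psi^*=0$. For small $t$, the weights $\psi_j^*(1+tx_j)$ would also maximize the population objective. Uniqueness forces $x=0$. Thus $H^*$ is invertible, $nT\to T^*$ and $nT_0\to T_0^*$. The stated bound follows from Proposition A.1(b), (A.2), (2.3) and $e^t-1\ge t$.

Finally,

$$
\operatorname{diag}(\psi^*)-H^*=\mathbb E\{\operatorname{diag}(r^*)-r^*r^{*\top}\}\succeq0.
$$

So $T^*=T_0^*$ exactly when this matrix vanishes. That happens exactly when $r^*$ is almost surely a vertex of the simplex. ∎

### D.3 Proof of Corollary 3.3

Let $n_j^\circ$ be the number of observations at which only $f_j$ is positive. Each of these has $r_i=e_j$. Hence $H\succeq\operatorname{diag}(n_1^\circ,\dots,n_k^\circ)$ and $\nu\le1/\min_jn_j^\circ$. The Chernoff bound gives

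$$
\mathbb P\Big(\min_jn_j^\circ<n\rho_n/2\Big)\le ke^{-n\rho_n/8}\to0.
$$

Thus, with probability tending to one, $\nu\le2/(n\rho_n)=o(1)$. Also $k\le1/\rho_n=o(n)$, so $N/n\to1$. Now apply Theorem 3.1. ∎

## Appendix E: Proof for Two Components (Theorem 3.4)

We use the following geometric form of the reverse Brascamp–Lieb inequality.

**Lemma E.1** (Barthe, 1998). *Let $\hat u_i\in\mathbb R^k$ be unit vectors and let $\kappa_i>0$ satisfy $\sum_i\kappa_i\hat u_i\hat u_i^\top=I$. Let $g_i$ and $\Psi$ be nonnegative integrable functions on $\mathbb R$ and $\mathbb R^k$, respectively. If*

$$
\Psi\Big(\sum_i\kappa_it_i\hat u_i\Big)\ge\prod_ig_i(t_i)^{\kappa_i}\quad\text{for all }(t_i),
$$

*then $\int\Psi\ge\prod_i(\int g_i)^{\kappa_i}$.*

Let $k=2$, and apply Section C.1 to $U_0$ on $(-1,\infty)^2$ with $s=1$. The prior terms make $U_0$ superlinear at infinity and steep at the boundary, so $\nabla U_0$ is onto. Equation (A.1) becomes

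$$
e^{\mathcal E}=\frac{Z_{U_0}(1)}{2\pi|H|^{1/2}}\ \mathbb E\,\frac1{\Phi(w)},\qquad\Phi(w)=(1+w_1)(1+w_2)\,\frac{|\nabla^2U_0(w)|}{|H|}.\tag{E.1}
$$

We bound the two factors separately.

**The first factor.** Maximizing term by term in the definition of the Legendre transform gives

$$
U_0^*\Big(\sum_in_is_ir_i\Big)\le\sum_in_i(e^{s_i}-1-s_i).
$$

Hence Lemma E.1 applies with $\hat u_i=u_i/\sqrt{\sigma_i}$, $\kappa_i=n_i\sigma_i$, and

$$
\Psi(\zeta)=e^{-U_0^*(H^{1/2}\zeta)},\qquad g_i(t)=\exp\Big\{-\frac{e^{\sqrt{\sigma_i}\,t}-1-\sqrt{\sigma_i}\,t}{\sigma_i}\Big\}.
$$

The Gamma integral gives $\int g_i=\sqrt{2\pi}\,e^{\mu(1/\sigma_i)}$. Also, $\sum_i\kappa_i=2$ and $\sum_i\kappa_i/\sigma_i=N$. By convexity of $\mu$,

$$
\log\frac{Z_{U_0}(1)}{2\pi|H|^{1/2}}\ge\sum_i\kappa_i\,\mu(1/\sigma_i)\ge2\mu(N/2).\tag{E.2}
$$

**The second factor.** Choose $d\ne0$ with $m^\top d=0$, and put $c_i=r_i^\top d$, so that $\sum_in_ic_i=0$. Write

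$$
\mathbf 1+w=tx,\qquad x=\mathbf 1+\xi d,
$$

where $t>0$ and $\xi$ ranges over the interval on which $x$ is positive. Then

$$
D=N(t-1-\log t)-\sum_in_i\log(1+\xi c_i).
$$

The determinant $|\nabla^2U_0|$ is $t^{-2}$ times a function of $\xi$, and $dw\propto t\,dt\,d\xi$. Thus $t$ and $\xi$ are independent under $\mathbb E$, and $\Phi$ depends only on $\xi$. The identity $\mathbb Ew=0$ gives $\mathbb Et=1$ and $\mathbb E\,t\xi=0$. Hence $\mathbb E\xi=0$.

At $t=1$, the quadratic form $\nabla^2U_0$ is diagonal in the basis $(x,d)$, with entries $N$ and $\sum_in_ic_i^2/(r_i^\top x)$. The determinant of this basis does not depend on $\xi$. Therefore

$$
\Phi\ \propto\ \sum_in_ic_i^2\,\frac{x_1x_2}{r_{i1}x_1+r_{i2}x_2}.
$$

Each fraction is a weighted harmonic mean of $x_1$ and $x_2$, so it is concave in $\xi$. Since $\Phi=1$ at $\xi=0$, two applications of Jensen's inequality give

$$
\mathbb E\,\frac1\Phi\ge\frac1{\mathbb E\,\Phi}\ge1.
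$$

Together with (E.1), (E.2) and (A.2), this proves the first inequality of the theorem. For the second, (2.3) and $N>1$ give

$$
2\mu(N/2)-\mu(N)>\frac1{4N}-\frac2{45N^3}>\frac1{5N}.
$$

The case of equality follows from (2.4). ∎
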